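# The Optimal Size of List Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran and Waknine showed that for every fixed $L$, some learnable class has no sample compression scheme of bounded size that reconstructs lists of $L$ labels. We determine the worst-case size of such schemes, including the leading constant. For classes of $k$-DS dimension $d$, samples of size $n$ and lists of size $L\ge k$, it is
$$(1+o(1))\,\frac{L+1}{L+1-k}\,d\log_2 n .$$
The estimate is uniform in $L$, which may therefore grow with $n$ at any rate. In particular, a single class of DS dimension one needs $(1-o(1))\log_2 n$ examples whatever bound is placed on the lists. We also construct, for each $L\ge 2$, a $2$-list learnable class on only $L+1$ labels for which $L$-list compression needs more than $\log_2 n$ examples. The lower bounds use tournaments and secret sharing. The upper bound combines a greedy argument on digraphs with a mean-field estimate.

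## 1 Introduction

A list learner answers each query with a few labels, and succeeds if the correct label is among them. Charikar and Pabbaraju (2023) proved that a class is PAC learnable with lists of size $k$ exactly when its $k$-DS dimension, denoted $\mathtt{DS}_k$, is finite.

A sample compression scheme (Littlestone and Warmuth, 1986) retains a few examples of a sample and recovers all the labels from them. Learnable binary classes have schemes whose size does not depend on the sample size $n$ (Moran and Yehudayoff, 2016; see Cai et al., 2026, for a near-quadratic bound in the VC dimension). For general label spaces, boosting gives size $O(\log n)$ (David, Moran and Yehudayoff, 2016). Some growth with $n$ is unavoidable, both for partial classes (Alon, Hanneke, Holzman and Moran, 2021) and for total classes with infinitely many labels (Pabbaraju, 2024).

Hanneke, Moran and Waknine (2024) showed that lists do not remove this obstruction. For each fixed $L$ they gave two classes with no $L$-list scheme of bounded size. One is PAC learnable, and the other is $2$-list learnable and has finitely many labels. More recently, Pabbaraju (2026a) showed that the worst-case size without lists is $\Theta(d\log n)$ at DS dimension $d$, using the optimal refutation of the Alon–Saks–Seymour conjecture (Pabbaraju, 2026b).

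These results leave open how the compression size depends on the list size. The known lower bounds for lists pass through a product of about $L$ classes, and they weaken as $L$ grows. They do not exclude, for instance, that lists of size $n$ allow every learnable class to be compressed to a constant number of examples.

### 1.1 Our Contribution

Let $\mathrm{comp}(\mathcal C;n,L,\tau)$ be the number of examples needed to compress $\mathcal C$-realizable samples of size $n$, with lists of size $L$ and $\tau$ bits of side information. We omit $\tau$ when it is zero. Section 2 gives the formal definitions. Throughout, $\log$ has base $2$.

#### 1.1.1 Compression Size vs. List Size

*How many examples can be saved by allowing longer lists?*

Our main result answers this question up to a factor $1+o(1)$.

> **Theorem 1 (Optimal List Compression).** Fix $d,k\ge1$. As $n\to\infty$, uniformly over all integers $L\ge k$,
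> $$\max_{\mathcal C:\ \mathtt{DS}_k(\mathcal C)\le d}\mathrm{comp}(\mathcal C;n,L)=(1+o(1))\,\frac{L+1}{L+1-k}\,d\log n .$$
> The upper bound holds for total and partial classes over any label space. The lower bound is attained by one total class, depending only on $d$ and $k$, and it remains valid with $n^{o(1)}$ bits of side information.

For $L=k$ the answer is $(k+1+o(1))\,d\log n$. The factor $k+1$ has no counterpart in the optimal realizable sample complexity of $k$-list learning, which is $\Theta((d+\log(1/\delta))/\varepsilon)$ (Pabbaraju, 2026a). Raising $L$ to $2k-1$ lowers the factor to $2$. Every list size that tends to infinity gives the same answer, $(1+o(1))\,d\log n$.

#### 1.1.2 Stronger Impossibility Results

**Arbitrarily long lists.** The last of these bounds holds regardless of the amount of side information.

> **Theorem 2 (1-Learnability vs. Arbitrary Lists).** For every $d\ge1$ there is a total class $\mathcal C$ with $\mathtt{DS}_1(\mathcal C)\le d$ such that, for all $n\ge16d$ and all finite $L$ and $\tau$,
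> $$\mathrm{comp}(\mathcal C;n,L,\tau)>d\,(\log m-2\log\log m),\qquad m=\lfloor n/d\rfloor .$$

This strengthens Theorem 3 of Hanneke, Moran and Waknine (2024). The list size may now be chosen after the sample size, and the bound does not depend on it.

**The smallest label space.** Their $2$-list learnable class uses exponentially many labels in $L$. At least $L+1$ labels are necessary, since otherwise one list contains them all.

*Can compression be impossible when the reconstructor has to exclude just one label at each point?*

> **Theorem 3 (List Learnability vs. Excluding One Label).** For all $d\ge1$ and $2\le k\le L$ there is a total class $\mathcal C$ over the labels $\{0,\dots,L\}$ with $\mathtt{DS}_k(\mathcal C)\le d$ and
> $$\mathrm{comp}(\mathcal C;n,L)\ge(1-o(1))\,\frac{L}{L+1-k}\,d\log n .$$

The case $k=2$ implies their Theorems 1 and 2, with the optimal number of labels. By our Theorem 1, the constant is within a factor $1+1/L$ of the best possible.

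**Organization.** Section 2 fixes definitions and Section 3 outlines the arguments. Section 4 proves the lower bounds, and Section 5 proves the upper bound. Section 6 lists open questions.

## 2 Basic Definitions

### 2.1 List Sample Compression

A *partial concept* is a function from a subset of the domain $\mathcal X$ to the label space $\mathcal Y$. It is *total* if it is defined everywhere. An *example* is a pair $e=(x_e,y_e)\in\mathcal X\times\mathcal Y$. A finite collection of examples is *realizable* by a class $\mathcal C$ if some $c\in\mathcal C$ is defined and correct on all of them. An *$L$-list function* $h$ assigns at most $L$ labels to each point. It is *consistent* with a sample $S$ if $y_e\in h(x_e)$ for all $e\in S$.

**Definition 4 (Compression Size).** $\mathrm{comp}(\mathcal C;n,L,\tau)$ is the least $t$ for which there is a map $\rho$, with values in the $L$-list functions, that has the following property. For every realizable sample $S$ of at most $n$ examples, there are a sequence $S'$ of at most $t$ examples from $S$ and a string $\xi\in\{0,1\}^\tau$ such that $\rho(S',\xi)$ is consistent with $S$.

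As in Hanneke, Moran and Waknine (2024), $S'$ is ordered and may contain repetitions. Our results also hold for agnostic compression, by their observation that it suffices to compress a largest realizable subsample.

### 2.2 Combinatorial Dimensions

Two patterns in $\mathcal Y^r$ are *$i$-neighbors* if they differ exactly in coordinate $i$. A *$k$-pseudo-cube* is a finite nonempty set of patterns in which every member has at least $k$ neighbors in every direction.

**Definition 5 (DS Dimension).** $\mathtt{DS}_k(\mathcal C)$ is the supremum of all $r$ such that the realizable patterns on some $r$ points contain a $k$-pseudo-cube.

A coordinate projection of a $k$-pseudo-cube is a $k$-pseudo-cube. Hence $\mathtt{DS}_k(\mathcal C)\le d$ if and only if no $d+1$ points carry one. Also $\mathtt{DS}_k\le\mathtt{DS}_1$.

## 3 Technical Overview

### 3.1 Lower Bounds

The earlier impossibility proofs count the functions needed to cover a class on a small domain. We use a very large domain, in which an instance stores information about the labels of other instances.

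For Theorem 2, the examples are the vertices of a tournament, and each instance stores the labels of its out-neighbors. Among any two instances one reveals the label of the other, so the dimension is one. If the retained vertices do not dominate the tournament, then some label is completely hidden from the reconstructor.

To get the constant in Theorem 1, we give each pair of instances two hints of $k$ labels, one for each instance. At least one of the two hints is correct. The hints are split into additive secret shares, so they can be read only when both instances are known. With $L+1$ labels, the hints from $u$ retained examples still leave an error probability of about $2^{-\theta u}$, where $\theta=1-k/(L+1)$.

### 3.2 Upper Bound

The scheme consists of *rounds*. Each round retains $d$ examples and guesses at most $k$ labels at every point. We arrange that each example is missed in at most $\log n$ rounds, plus a small fraction of all rounds. After about $\theta^{-1}\log n$ rounds, the correct label has appeared in more than a $k/(L+1)$ fraction of the guesses. At most $L$ labels can do so.

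A round is built by a greedy procedure. Its model is the known argument that every digraph has an independent set dominating half of the vertices: choose a vertex whose outdegree is at least its indegree, delete it and its neighbors, and repeat (see Spiro, 2024). Here the dimension limits the procedure to $d$ steps.

A round makes its guess using statistics of the other rounds. We control this dependence by the correlation-rounding method for mean-field approximation (see Jain, Koehler and Risteski, 2018).

## 4 Lower Bound Proofs

### 4.1 Technical Background

Consider a family of partial classes, placed on disjoint domains. Its *$d$-fold sum* is defined on $d$ disjoint copies of the union of these domains. A concept of the sum chooses, on each copy, one concept from one class of the family.

We make a partial class $\mathcal F$ total in two ways.

- The *free disambiguation* (Pabbaraju, 2024) gives each concept its own new label, used wherever that concept was undefined.
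- The *erasure class* uses one new label $0$. It consists of all total $c$ for which some $f\in\mathcal F$ satisfies $c(x)=f(x)$ whenever $c(x)\neq0$. This is a variant of the minimal disambiguation of Hanneke, Moran and Waknine (2024).

**Lemma 6.** Let $\mathcal F$ be the $d$-fold sum of a family of partial classes, each with $\mathtt{DS}_k\le1$. Then $\mathcal F$ and its free disambiguation have $\mathtt{DS}_k\le d$, and its erasure class has $\mathtt{DS}_{k+1}\le d$.

*Proof.* Among $d+1$ points, two lie in the same copy. Projecting a $k$-pseudo-cube of $\mathcal F$ to these two gives a $k$-pseudo-cube of one class in the family, which is impossible.

Take a $k$-pseudo-cube of the free disambiguation on $d+1\ge2$ points. Suppose a pattern has a new label in coordinate $i$. Its neighbors in any other direction have the same new label, so they come from the same concept, a contradiction. Thus no new label occurs, and the pseudo-cube belongs to $\mathcal F$.

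Finally, take a $(k+1)$-pseudo-cube of the erasure class. Changing zero coordinates one at a time shows that it contains a pattern without zeros. Each such pattern has at least $k$ neighbors without zeros in each direction. These patterns form a $k$-pseudo-cube of $\mathcal F$. ∎

Both lower bounds use a random realizable sample whose examples are indexed by at most $n$ *positions*. A *message* is a sequence of at most $t$ positions together with a string of $\tau$ bits. Given $\rho$, the message *succeeds* if the function reconstructed from these examples and bits is consistent with the sample. By a union bound, $\mathrm{comp}(\mathcal C;n,L,\tau)>t$ provided that, for every $\rho$ and every fixed message,
$$\Pr[\text{the message succeeds}]<(n+1)^{-t}2^{-\tau}.\tag{1}$$

### 4.2 Proof of Theorem 2

Let $m\ge16$ and $u=\lfloor\log m-2\log\log m\rfloor\ge 0$. A set of vertices *dominates* a tournament if every other vertex is an out-neighbor of one of its members. Erdős (1963) showed that some tournament on $[m]$ has no dominating set of size $u$. Indeed, $u\le m/4$, so the expected number of such sets in a random tournament is at most
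$$m^u(1-2^{-u})^{m-u}\le\exp\big((\ln2-\tfrac34)\log^2m\big)<1 .$$

Fix such a tournament. For $q\geq 2$ and $z\in[q]^m$, put
$$x_i(z)=\big(i,(z_j)_{j:\,i\to j}\big),\qquad i\in[m].$$
Let $f_z$ be the partial concept that maps each $x_i(z)$ to $z_i$, and let $\mathcal F_{m,q}=\{f_z:z\in[q]^m\}$. Two distinct instances on which a common concept is defined have different first coordinates, say $i\to j$. The first instance then determines the label of the second. Hence $\mathtt{DS}_1(\mathcal F_{m,q})\le1$.

Let $\mathcal C$ be the free disambiguation of the $d$-fold sum of all the classes $\mathcal F_{m,q}$. By Lemma 6, $\mathtt{DS}_1(\mathcal C)\le d$.

Given $n$, take $m=\lfloor n/d\rfloor$. In each copy, draw an independent uniform $z\in[q]^m$ and include the $m$ examples of $f_z$. Fix a message with at most $t=\lfloor d(\log m-2\log\log m)\rfloor$ positions. In some copy it uses at most $u$ vertices, so some vertex $j$ of that copy is neither used nor an out-neighbor of a used vertex.

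The label $z_j$ is then independent of the pair consisting of $x_j(z)$ and the retained sequence. The message succeeds with probability at most $L/q$. This satisfies (1) when $q$ is large enough. ∎

### 4.3 Main Lemma: Secret-Shared Hints

Fix $q>k\ge1$, and put $\theta=1-k/q$ and $M=\binom qk$. Take $u+1$ *blocks*, each an ordered set of $m$ positions. Generate a sample as follows.

1. Give each position $i$ an independent uniform label $z_i\in[q]$.
2. Independently for each pair $\{i,j\}$ of positions in different blocks, draw two $k$-subsets $H_{ij},H_{ji}$ of $[q]$, with joint probability
$$\frac{1[z_i\in H_{ij}]+1[z_j\in H_{ji}]}{2(k/q)M^2}.\tag{2}$$
3. Identify the $M^2$ outcomes for this pair with $\mathbb Z_{M^2}$. Write the outcome as $r_{ij}+r_{ji}$, choosing the two shares uniformly subject to their sum.
4. Let $x_i$ consist of $i$, the labels of the earlier positions in its block, and the shares $(r_{ij})_j$.

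Let $\mathcal G_{q,u,m}$ be the class of all partial concepts $x_i\mapsto z_i$ that arise with positive probability.

**Lemma 7.** $\mathtt{DS}_k(\mathcal G_{q,u,m})\le1$.

*Proof.* Consider two distinct instances on which a common concept is defined. Their positions $i,j$ differ. If these lie in one block, the later instance determines the label of the earlier one.

Otherwise the two instances determine $H_{ij}$ and $H_{ji}$, and every realizable pattern has $z_i\in H_{ij}$ or $z_j\in H_{ji}$. In a $k$-pseudo-cube, every line through a pattern has at least $k+1$ members. We could therefore move along the first coordinate to get $z_i\notin H_{ij}$, and then along the second to get $z_j\notin H_{ji}$. This is a contradiction. ∎

**Lemma 8.** Fix $d,k,q$, let $\mathcal G$ be the $d$-fold sum of the family $(\mathcal G_{q,u,m})_{u,m\ge1}$, and let $\mathcal G^0$ be its erasure class. If $\tau=n^{o(1)}$, then both $\mathrm{comp}(\mathcal G;n,q-1,\tau)$ and $\mathrm{comp}(\mathcal G^0;n,q,\tau)$ are at least $(1-o(1))\,\theta^{-1}d\log n$.

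*Proof.* Fix $0<\varepsilon<1$ and set
$$u=\lfloor(1-\varepsilon)\theta^{-1}\log n\rfloor,\qquad t=du,\qquad m=\Big\lfloor\frac n{d(u+1)}\Big\rfloor .$$
Run the experiment independently in the $d$ copies. For $\mathcal G$, label $x_i$ by $y_i=z_i$. For $\mathcal G^0$, let $y_i$ be $z_i$ or $0$ according to an independent fair coin. In both cases, every reconstructed list omits one of the possible values of $y_i$.

Fix a message, and let $h$ be the reconstructed function. In some copy, the set $T$ of positions used by the message has size at most $u$. Hence $T$ avoids a block $J$ of that copy. Condition on the other copies.

For $j\in J$, let $V_j$ consist of the triples $(x_i,z_i,y_i)$ for $i\in T$ and for the positions $i\in J$ before $j$. Then $V_j$ determines $h$, and also whether $h$ errs at the earlier positions of $J$. Let $O=(H_{aj},H_{ja})_{a\in T}$.

One share from each pair is uniform and independent of all labels and hints. Of the pairs containing $j$, the variable $V_j$ reveals only the shares $r_{aj}$ with $a\in T$. Consequently, given $V_j$:

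- $z_j$ is uniform on $[q]$;
- given also $z_j=z$, the law $P(O\mid z)$ is the product of the laws (2);
- $x_j$ is a function of $O$ and the shares $(r_{ja})_{a\notin T\cup J}$, and these shares are independent of $(z_j,y_j,O)$.

Whichever label the list omits, we obtain
$$\Pr[y_j\notin h(x_j)\mid V_j]\ge\frac1{2q}\sum_O\min_{z\in[q]}P(O\mid z).$$

Keep only those $O$ with $z_a\in H_{aj}$ for all $a\in T$. Each such $H_{aj}$ has $Mk/q$ possible values. By (2), the restricted sum equals $\mathbb E\,2^{-\max_zN_z}$, where $N_z$ counts how many of $|T|$ independent uniform $k$-subsets of $[q]$ miss $z$.

Each $N_z$ is binomial with mean $\theta|T|$. Hoeffding's lemma gives $\mathbb E\max_zN_z\le\theta u+\sqrt{u\ln q}$. By Jensen's inequality, the conditional error probability at $j$ is at least
$$p=\frac1{2q}\,2^{-\theta u-\sqrt{u\ln q}}\ge n^{-1+\varepsilon-o(1)} .$$
Going through $J$ in order, the message succeeds with probability at most $(1-p)^m\le\exp(-n^{\varepsilon-o(1)})$. This satisfies (1) for large $n$. ∎

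### 4.4 Proof of Theorem 3 and of the Lower Bound in Theorem 1

For Theorem 3, use the construction of Section 4.3 with $q=L$ and hints of size $k-1$. The class $\mathcal G^0$ has $L+1$ labels, and $\mathtt{DS}_k(\mathcal G^0)\le d$ by Lemmas 6 and 7. Lemma 8 applies with $\theta=(L+1-k)/L$.

For Theorem 1, let $\mathcal C$ be the free disambiguation of the $d$-fold sum of all the classes $\mathcal F_{m,q}$ and all the classes $\mathcal G_{q,u,m}$ with hints of size $k$. Then $\mathtt{DS}_k(\mathcal C)\le d$, and $\mathcal C$ realizes the samples without erasures used above.

Fix $\varepsilon>0$. If $L\ge k+k/\varepsilon$, then $(L+1)/(L+1-k)\le1+\varepsilon$, and we use the bound of Section 4.2. For each of the finitely many remaining $L$, we use Lemma 8 with $q=L+1$. Letting $\varepsilon\to0$ proves the lower bound uniformly in $L$. ∎

## 5 Upper Bound Proofs

Fix a total or partial class $\mathcal C$ with $\mathtt{DS}_k(\mathcal C)\le d$, and a nonempty realizable set $S$ of at most $n$ examples. Fix also a small $\varepsilon>0$. A *constant* is a number depending only on $d,k,\varepsilon$.

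### 5.1 Technical Background

The first lemma is a form of the peeling argument for one-inclusion graphs (Brukhim et al., 2022; Charikar and Pabbaraju, 2023).

**Lemma 9.** One can assign to every $d$-tuple $Z$ of examples and every $x\in\mathcal X$ a set $p(Z,x)$ of at most $k(d+1)$ labels so that the following holds. Suppose that each of $B_1,\dots,B_{d+1}\subseteq\mathcal Y$ has size $1$ or $k+1$, and that every pattern in $\prod_jB_j$ is realizable on $(x_1,\dots,x_{d+1})$. Then there are an index $l$ with $|B_l|=1$ and a pattern $y\in\prod_jB_j$ such that
$$y_l\in p\big(((x_j,y_j))_{j\ne l},\,x_l\big).$$

*Proof.* For each $(d+1)$-tuple of instances, we order its realizable patterns linearly so that every pattern has a direction in which it has fewer than $k$ smaller neighbors.

For a finite set of patterns, such an order exists because there is no $k$-pseudo-cube. Some pattern has fewer than $k$ neighbors in some direction; declare it largest, delete it, and repeat. A violation of the requirement is witnessed by finitely many comparisons, so the infinite case follows by compactness.

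Put $y$ in $p(Z,x)$ if inserting $(x,y)$ into $Z$ at some position $l$ gives a realizable pattern with fewer than $k$ smaller $l$-neighbors. Each position contributes at most $k$ labels.

The largest pattern of $\prod_jB_j$ has at least $k$ smaller neighbors in every direction $j$ with $|B_j|=k+1$. So the direction $l$ that the order provides for this pattern has $|B_l|=1$. ∎

The second lemma is a standard mean-field estimate, proved by correlation rounding. We include the proof because the error must not depend on the underlying space. Relative entropy $\mathrm{KL}$ is measured in bits.

**Lemma 10.** Let $\nu$ be a distribution on a finite set $\Omega$, and let $f:\Omega^r\to[0,1]$. Let $F(\omega_1,\dots,\omega_s)$ be the average of $f$ over all ordered $r$-tuples of distinct indices. Then
$$\frac1s\log\mathbb E_{\nu^s}2^{sF}\le\sup_R\big(\mathbb E_{R^r}f-\mathrm{KL}(R\|\nu)\big)+o(1)\qquad(s\to\infty),$$
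where $R$ ranges over distributions on $\Omega$, and the error term depends only on $r$ and $s$.

*Proof.* Let $P$ be the exchangeable distribution proportional to $2^{sF}\nu^s$. Then
$$0\le\log\mathbb E_{\nu^s}2^{sF}=s\,\mathbb E_PF-\mathrm{KL}(P\|\nu^s),\tag{3}$$
so $\mathrm{KL}(P\|\nu^s)\le s$.

Under $P$, let $R_i$ be the conditional law of $\omega_{i+1}$ given $\omega_1,\dots,\omega_i$, and let $h_i=\mathbb E\,\mathrm{KL}(R_i\|\nu)$. The chain rule gives $\sum_{i=0}^{s-1}h_i=\mathrm{KL}(P\|\nu^s)$. By exchangeability, for $i\le j$,
$$h_j-h_i=I(\omega_{j+1};\,\omega_{i+1},\dots,\omega_j\mid\omega_1,\dots,\omega_i)\ge0 .$$
Hence $h_j\le2$ for $j\le s/2$.

Put $u=\lfloor\sqrt s\rfloor$, and let $s$ be large enough that $ru\le s/2$. Some $i\in\{0,r,\dots,(u-1)r\}$ has $h_{i+r}-h_i\le2/u$. Given the first $i$ coordinates, compare the law of the next $r$ coordinates with $R_i^r$. The expected relative entropy is $\sum_{j=i}^{i+r-1}(h_j-h_i)\le2r/u$. Pinsker's inequality now gives
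$$\mathbb E_PF=\mathbb E_Pf(\omega_{i+1},\dots,\omega_{i+r})\le\mathbb E\big[\mathbb E_{R_i^r}f\big]+\sqrt{r/u}.$$
Also $\mathrm{KL}(P\|\nu^s)\ge(s-i)h_i\ge sh_i-2ru$. Substituting both bounds into (3) proves the lemma. ∎

**Parameters.** Set
$$K=\log(8/\varepsilon^2),\qquad\beta(\delta)=2^{-(dK+1)/\delta},\qquad i^*=\lceil1/\varepsilon\rceil,\qquad\gamma=\frac{\varepsilon^{3d+1}}{3(d+1)2^d},$$
$$\delta_d=\frac14,\qquad\delta_{j-1}=\frac{\varepsilon^{d+2}\beta(\delta_j)}{3(k+1)}\quad(j=d,\dots,1).$$
Suppose $Q,\mu$ are distributions on $S$ with $\mathrm{KL}(Q\|\mu)\le K$. For $0\le r\le d$ and $E\subseteq S^r$, data processing gives $Q^r(E)\log(1/\mu^r(E))\le dK+1$. Thus, for $\delta>0$,
$$Q^r(E)\ge\delta\quad\Longrightarrow\quad\mu^r(E)\ge\beta(\delta).\tag{4}$$
Here $S^0$ consists of the empty tuple, which has measure one.

### 5.2 Rounds and Guesses

Fix a distribution $\mu$ of full support on $S$.

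**Menus.** Since $\mathcal Y$ may be infinite, we first attach to each $e\in S$ a short menu of labels that will be cheap to describe. Let $W_0(e)=\{y_e\}$. Given $W_i$, and for $D=(e_1,\dots,e_d)\in S^d$, let $\Lambda_i(D,x)$ be the union of the sets $p(Z,x)$ over all $Z=((x_{e_j},y_j))_{j\le d}$ with $y_j\in W_i(e_j)$. Then let
$$W_{i+1}(e)=W_i(e)\cup\big\{y:\ \mu^d\{D:y\in\Lambda_i(D,x_e)\}\ge\beta(\gamma)\big\}.$$
Both $W_i$ and $\Lambda_i$ increase with $i$. If all $|W_i(e)|\le w_i$, then $|\Lambda_i(D,x)|\le k(d+1)w_i^d$ and $|W_{i+1}(e)|\le w_i+k(d+1)w_i^d/\beta(\gamma)$. So a constant $w$ bounds the sizes of all these sets for $i\le i^*$. Put
$$N=\Big\lceil\frac w\varepsilon\Big(\gamma^{-2}+\sum_{j=0}^d\delta_j^{-2}\Big)\Big\rceil .$$

**Definition 11 (Round).** A *$\mu$-round* $\omega$ consists of a depth $0\le i<i^*$ and, for each $j\in[d]$, an example $a_j\in S$, a nonempty set $B_j\subseteq W_{i+1}(a_j)$, and a set $U_j\subseteq S$. We put $U_0=S$.

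For $0\le j\le d$, a *$j$-conflict* of an example $(x,y)$ is a tuple $D\in U_j^{d-j}$ with the following property. For some $(y_1,\dots,y_j)\in B_1\times\dots\times B_j$, the examples
$$(x_{a_1},y_1),\dots,(x_{a_j},y_j),\ (x,y)$$
together with those of $D$ are not realizable.

There are finitely many $\mu$-rounds. For a distribution $\nu$ on rounds, $\bar\nu$ denotes the law of $a_j$ when $\omega\sim\nu$ and $j\in[d]$ is uniform.

**Guesses.** A *context* is a sequence $D_1,\dots,D_N\in S^d$. Given a round, a context and a point $x$, define:

- $\hat g(y)$, the fraction of $l\in[N]$ with $y\in\Lambda_i(D_l,x)$;
- $\hat\kappa_j(y)$, the fraction of $l\in[N]$ for which the first $d-j$ entries of $D_l$ form a $j$-conflict of $(x,y)$;
- $\hat C_j=\{y:\hat g(y)\ge2\gamma,\ \hat\kappa_j(y)\le2\delta_j\}$.

The *guess* at $x$ is the first of $\hat C_0,\dots,\hat C_d$ that has at most $k$ elements. It is empty if there is none.

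For $b\in S$ and a distribution $Q$ on $S$, let $\mathrm{err}(\omega,b,Q)$ be the probability that the guess at $x_b$ misses $y_b$, when the $dN$ examples of the context are drawn independently from $Q$.

### 5.3 Main Lemma: Balancing Errors Against Hits

A *$\mu$-state* is a pair $\alpha=(b,Q)$ with $b\in S$ and $\mathrm{KL}(Q\|\mu)\le K$. Put
$$A_\alpha=\{e\in S:Q(e)\ge\varepsilon\mu(e)\}.$$
A round *hits* $\alpha$ if one of its examples $a_j$ lies outside $A_\alpha$. Define
$$v(\omega,\alpha)=\begin{cases}-1&\text{if }\omega\text{ hits }\alpha,\\ \mathrm{err}(\omega,b,Q)&\text{otherwise.}\end{cases}$$
Informally, $Q$ is a possible empirical distribution of the retained examples, and a hit is evidence against $Q$. The next lemma says that a distribution $Q$ which causes frequent errors is also frequently hit.

**Lemma 12.** There are a distribution $\nu$ on $\mu$-rounds with $\bar\nu\le2\varepsilon^{-2}\mu$ and a set $E\subseteq S$ with $\mu(E)\le\varepsilon$ such that every $\mu$-state $\alpha=(b,Q)$ with $b\notin E$ satisfies
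$$\mathbb E_{\omega\sim\nu}\,v(\omega,\alpha)\le6d\varepsilon .$$

*Proof.* Let $\Pi$ be the convex set of finitely supported distributions on states whose $b$-marginal is at most $\mu/\varepsilon$. We show that for every $\pi\in\Pi$ there is $\nu$ with
$$\bar\nu\le2\varepsilon^{-2}\mu\qquad\text{and}\qquad\mathbb E_{\nu\times\pi}\,v\le6d\varepsilon.\tag{5}$$
This suffices. The first condition defines a compact convex set, so by the minimax theorem one $\nu$ satisfies (5) for all $\pi\in\Pi$. Let $E$ be the set of $b$ that occur in a state violating the conclusion. If $\mu(E)>\varepsilon$, condition $\mu$ on $E$ and choose one violating state for each $b\in E$. This gives a member of $\Pi$ that contradicts (5).

Now fix $\pi\in\Pi$.

**Choice of depth.** For $\alpha=(b,Q)$, let $g_i(\alpha,y)=Q^d\{D:y\in\Lambda_i(D,x_b)\}$. This is nondecreasing in $i$. At depth $i$, call $\alpha$

- *visible* if $g_i(\alpha,y_b)\ge3\gamma$;
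- *hidden* if $g_{i+1}(\alpha,y_b)<3\gamma$;
- *undecided* otherwise.

Each state is undecided for at most one $i$. Fix $i<i^*$ at which the undecided states have $\pi$-mass at most $\varepsilon$. All our rounds have this depth.

Once the first $j$ triples $(a_l,B_l,U_l)$ have been chosen, let $\kappa_j(\alpha,y)$ be the $Q^{d-j}$-measure of the $j$-conflicts of $(x_b,y)$, and put
$$C_j(\alpha)=\{y\in W_{i+1}(b):\kappa_j(\alpha,y)\le3\delta_j\}.$$

**The greedy procedure.** Initially all visible and hidden states are active. For $j=0,1,\dots,d$, do the following.

1. Remove the active states with $\kappa_j(\alpha,y_b)>\delta_j$, and call them *lost*.
2. Remove the remaining visible states with $|C_j(\alpha)|\le k$, and call them *served*.
3. Let $\mathcal Z_j$ be the set of states still active. If $j=d$ or $\pi(\mathcal Z_j)\le\varepsilon$, call these states *left over* and stop.
4. For $\alpha'=(b',Q')\in\mathcal Z_j$, put
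$$\mathrm{out}(\alpha')=\pi\{\alpha\in\mathcal Z_j:b'\notin A_\alpha\},\qquad\mathrm{in}(\alpha')=\pi\{(b,Q)\in\mathcal Z_j:b\notin A_{\alpha'}\}.$$
Draw $\alpha_{j+1}=(a_{j+1},Q_{j+1})$ from $\pi$ conditioned on $\{\alpha'\in\mathcal Z_j:\mathrm{in}(\alpha')\le\mathrm{out}(\alpha')+\varepsilon\}$.
5. Set $U_{j+1}=U_j\cap A_{\alpha_{j+1}}$. If $\alpha_{j+1}$ is hidden, set $B_{j+1}=\{y_{a_{j+1}}\}$. If it is visible, let $B_{j+1}$ consist of $k+1$ labels of $C_j(\alpha_{j+1})$. In both cases $B_{j+1}\subseteq C_j(\alpha_{j+1})$.
6. Remove the states $\alpha\in\mathcal Z_j$ with $a_{j+1}\notin A_\alpha$, and call them *struck*. Then remove the remaining states $(b,Q)$ with $b\notin A_{\alpha_{j+1}}$, and call them *dropped*.

If the procedure stops early, complete the round with examples $a_l\sim\mu$, and with $B_l=\{y_{a_l}\}$ and $U_l=S$. Let $\nu$ be the law of the resulting round. By step 6, every state $\alpha=(b,Q)$ that is active at stage $j$ satisfies
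$$b\in U_j\qquad\text{and}\qquad a_1,\dots,a_j\in A_\alpha.\tag{6}$$

**The draws have bounded density.** Let $z=\pi(\mathcal Z_j)>\varepsilon$, and let $z'$ be the mass of the conditioning set in step 4. The function $\mathrm{out}-\mathrm{in}$ has integral zero over $\mathcal Z_j$ and is at most $z$. Hence $0\le z'z-\varepsilon(z-z')$, which gives $z'\ge\varepsilon z/(z+\varepsilon)\ge\varepsilon/2$. Thus, given the past, the law of $\alpha_{j+1}$ is at most $(2/\varepsilon)\pi$. This proves the first condition in (5).

**Served states have $v\le\varepsilon$.** Let $\alpha=(b,Q)$ be served at stage $j$, and draw a context from $Q$. Since $\sum_yg_i(\alpha,y)\le w$, Chebyshev's inequality and the choice of $N$ show that, with probability at least $1-\varepsilon$,
$$|\hat g(y)-g_i(\alpha,y)|\le\gamma\ \text{ for all }y\in\mathcal Y,\qquad|\hat\kappa_l(y)-\kappa_l(\alpha,y)|\le\delta_l\ \text{ for all }y\in W_{i+1}(b),\ l\le d.$$
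Assume these bounds hold. As $\alpha$ is visible and was not lost, $y_b$ belongs to each of $\hat C_0,\dots,\hat C_j$. Every $y\in\hat C_j$ has $g_i(\alpha,y)\ge\gamma$, so it lies in $W_{i+1}(b)$ by (4), and therefore in $C_j(\alpha)$. Hence $|\hat C_j|\le k$. The guess is thus one of $\hat C_0,\dots,\hat C_j$, and it contains $y_b$.

**Few states are lost.** None is lost at stage $0$, because $S$ is realizable. For $j\ge1$, let $\mathcal E$ be the set of tuples $(b,D)\in U_j^{d-j+1}$ such that $D$ is a $j$-conflict of $b$. Each such tuple is a $(j-1)$-conflict of $(x_{a_j},y)$ for some $y\in B_j$. Since $B_j\subseteq C_{j-1}(\alpha_j)$, we get $Q_j^{d-j+1}(\mathcal E)\le3(k+1)\delta_{j-1}$. Since $U_j\subseteq A_{\alpha_j}$,
$$\mu^{d-j+1}(\mathcal E)\le\varepsilon^{-d}\cdot3(k+1)\delta_{j-1}=\varepsilon^2\beta(\delta_j).$$
If $(b,Q)$ is lost at stage $j$, then $b\in U_j$, and by (4) the $j$-conflicts of $b$ have $\mu^{d-j}$-measure at least $\beta(\delta_j)$. By Markov's inequality, such examples $b$ have $\mu$-mass at most $\varepsilon^2$. So the states lost at stage $j$ have $\pi$-mass at most $\varepsilon$.

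**Few states are left over.** An early stop leaves mass at most $\varepsilon$. Suppose instead that stage $d$ is reached, and let $\alpha_{d+1}=(a_{d+1},Q_{d+1})$ be any state in $\mathcal Z_d$. Choose $B_{d+1}\subseteq C_d(\alpha_{d+1})$ by the rule of step 5.

The quantity $\kappa_d$ takes only the values $0$ and $1$, and $3\delta_d<1$. So every pattern in $B_1\times\dots\times B_{d+1}$ is realizable on $(x_{a_1},\dots,x_{a_{d+1}})$. By Lemma 9 and (6), there is an index $l$ such that, with $D=(a_j)_{j\ne l}$,
$$\alpha_l\text{ is hidden},\qquad D\in A_{\alpha_l}^d,\qquad y_{a_l}\in\Lambda_{i+1}(D,x_{a_l}).\tag{7}$$

We bound the probability of (7) when $\alpha_1,\dots,\alpha_{d+1}$ are drawn independently from $\pi$. Fix $l$ and a hidden $\alpha_l$. The law of $D$ is at most $\varepsilon^{-d}\mu^d$, which on $A_{\alpha_l}^d$ is at most $\varepsilon^{-2d}Q_l^d$. So the conditional probability of (7) is at most $\varepsilon^{-2d}g_{i+1}(\alpha_l,y_{a_l})\le3\gamma\varepsilon^{-2d}$.

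On the event that stage $d$ is reached, the law of the $d$ greedy draws is at most $(2/\varepsilon)^d\pi^d$. The expected mass left over at stage $d$ is therefore at most
$$(2/\varepsilon)^d\,(d+1)\,3\gamma\varepsilon^{-2d}=\varepsilon .$$

**Summing up.** Struck states have $v=-1$, and all states have $v\le1$. At each stage the struck mass is $\mathrm{out}(\alpha_{j+1})$ and the dropped mass is at most $\mathrm{in}(\alpha_{j+1})$. So struck and dropped states together contribute at most $d\varepsilon$ to $\mathbb E_{\nu\times\pi}v$. Undecided, served, lost and left-over states contribute at most $\varepsilon$, $\varepsilon$, $d\varepsilon$ and $2\varepsilon$, respectively. The total is at most $(2d+4)\varepsilon\le6d\varepsilon$, which proves (5). ∎

### 5.4 One Distribution for All Examples

We remove the exceptional set by a fixed-point argument of Gale–Nikaido–Debreu type. Put
$$\eta=\log(1+9d\varepsilon)+2d\varepsilon\log(2/\varepsilon),$$
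and note that $\eta\to0$ as $\varepsilon\to0$.

**Lemma 13.** There are finitely many distributions $\mu_1,\mu_2,\dots$ of full support on $S$, with $\mu_l\le2\mu_{l'}$ for all $l,l'$, and a distribution $\nu$ on the disjoint union $\Omega$ of their sets of rounds, with the following property. For every $b\in S$ and every distribution $R$ on $\Omega$,
$$\mathbb E_{\omega\sim R}\,\mathrm{err}(\omega,b,\bar R)-\mathrm{KL}(R\|\nu)\le\eta .$$

*Proof.* Let $\Delta$ be the simplex of distributions on $S$. For $\lambda\in\Delta$, let $\mu_\lambda$ be the average of $\lambda$ and the uniform distribution. Lemma 12 applied to $\mu_\lambda$ gives $\nu_\lambda$ and $E_\lambda$, and $\lambda(E_\lambda)\le2\varepsilon$.

Let $\Phi(\lambda)$ be the convex hull of the vectors $1_E$ for which $\lambda$ lies in the closure of $\{\lambda':E_{\lambda'}=E\}$. There are finitely many sets $E$, so $\Phi$ has a closed graph. Its values are nonempty and convex, and $\langle\lambda,u\rangle\le2\varepsilon$ for all $u\in\Phi(\lambda)$. Apply Kakutani's theorem on $\Delta\times[0,1]^S$ to
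$$(\lambda,u)\mapsto\Big(\operatorname*{argmax}_{\lambda'\in\Delta}\langle\lambda',u\rangle\Big)\times\Phi(\lambda).$$
At a fixed point, $u\in\Phi(\lambda)$ and $\max_bu_b=\langle\lambda,u\rangle\le2\varepsilon$.

Write $u=\sum_lc_l1_{E_{\lambda_l}}$ as a convex combination, with every $\lambda_l$ so close to $\lambda$ that the distributions $\mu_l=\mu_{\lambda_l}$ are within a factor $2$ of one another. Let $\nu=\sum_lc_l\nu_{\lambda_l}$. Then $\bar\nu\le4\varepsilon^{-2}\mu_l$ for every $l$.

Fix $b$ and $R$. We may assume $\mathrm{KL}(R\|\nu)\le1$, since otherwise the claim is trivial. By data processing,
$$\mathrm{KL}(\bar R\|\mu_l)\le\mathrm{KL}(\bar R\|\bar\nu)+\log(4/\varepsilon^2)\le K .$$
So $\alpha=(b,\bar R)$ is a $\mu_l$-state for every $l$. For a $\mu_l$-round, we define hits and $v$ with respect to $\mu_l$. Lemma 12 and the bound $u_b\le2\varepsilon$ give $\mathbb E_\nu\,v(\omega,\alpha)\le6d\varepsilon+2\varepsilon\le8d\varepsilon$.

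A round that hits $\alpha$ contains an example $e$ with $\bar R(e)<2\varepsilon\mu_1(e)$. These examples have total $\bar R$-mass at most $2\varepsilon$. Hence a round drawn from $R$ hits $\alpha$ with probability at most $2d\varepsilon$.

Let $\varphi(\omega)=\log\varepsilon$ if $\omega$ hits $\alpha$, and $\varphi(\omega)=\mathrm{err}(\omega,b,\bar R)$ otherwise. Since $2^z\le1+z$ on $[0,1]$, we have $2^\varphi\le1+v+\varepsilon$ in both cases. The Gibbs variational inequality gives
$$\mathbb E_R\varphi-\mathrm{KL}(R\|\nu)\le\log\mathbb E_\nu2^\varphi\le\log(1+9d\varepsilon).$$
Finally, $\mathbb E_R\,\mathrm{err}(\omega,b,\bar R)\le\mathbb E_R\varphi+2d\varepsilon\log(2/\varepsilon)$. ∎

### 5.5 Proof of the Upper Bound in Theorem 1

Let $\theta=1-k/(L+1)\ge1/(k+1)$, and take $\varepsilon$ small enough that $2\eta<1/(k+1)$. Let $\Omega$ and $\nu$ be as in Lemma 13.

**Scores.** A *group* is a sequence $G\in\Omega^s$, where $s\geq 1+dN$ will be a large constant. Choose a uniformly random ordered tuple of $1+dN$ distinct indices in $[s]$. The first chosen round makes a guess at $x$. Its context consists of one uniformly chosen example $a_j$ from each of the other chosen rounds. Let $\sigma_G(x,y)$ be the probability that $y$ belongs to this guess. Then $\sum_y\sigma_G(x,y)\le k$.

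For $b\in S$, the function $G\mapsto1-\sigma_G(x_b,y_b)$ has the form of $F$ in Lemma 10, with $r=1+dN$ and
$$\mathbb E_{R^r}f=\mathbb E_{\omega\sim R}\,\mathrm{err}(\omega,b,\bar R).$$
By Lemmas 10 and 13, once $s$ exceeds a constant,
$$\mathbb E_{G\sim\nu^s}\,2^{s(1-\sigma_G(x_b,y_b))}\le2^{2\eta s}\qquad\text{for all }b\in S.\tag{8}$$

Draw
$$T=\Big\lfloor\frac{\log n}{s(\theta-2\eta)}\Big\rfloor+1$$
independent groups, and let $\sigma$ be the average of their scores. By (8), the expectation of $\sum_{b\in S}2^{sT(1-\sigma(x_b,y_b))}$ is at most $n2^{2\eta sT}$. So the compressor can choose the groups so that, for every $b\in S$,
$$1-\sigma(x_b,y_b)\le\frac{\log n}{sT}+2\eta<\theta .$$
The reconstructor outputs
$$h(x)=\Big\{y:\ \sigma(x,y)>\frac k{L+1}\Big\}.$$
This function is consistent with $S$. Since the scores at $x$ sum to at most $k$, it satisfies $|h(x)|\le L$.

**Describing a group.** The reconstructor knows $\mathcal C$, the map $p$, and a fixed linear order on $\mathcal Y$. It does not know $S$ or the distributions $\mu_l$. To evaluate $\sigma_G$ at any point, it needs only:

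- the $ds$ examples of the group;
- for each round, which of these examples lie in each $U_j$;
- for each round, its sets $B_j$ and its menus $W_i(e)$ for these $ds$ examples $e$.

The second item takes $O(s^2)$ bits. The third consists of $O(s^2)$ pairs $(e,y)$, each with $y\in W_{i^*}(e)$ for one of the $\mu_l$. We show that $O(\log s)$ further examples suffice to describe them all.

Define the *level* of such a pair to be the least $i$ with $y\in W_i(e)$, for its distribution $\mu_l$. At level $0$, the label is read from $e$ itself. For a pair of level $i+1$, a tuple $D\sim\mu_1^d$ satisfies $y\in\Lambda_i(D,x_e)$ with probability at least $2^{-d}\beta(\gamma)$, because $\mu_1\ge\mu_l/2$. By a union bound, some family of $O(\log s)$ tuples contains a suitable $D$ for every pair of positive level. Retain these tuples.

The label $y$ is now specified by a pointer to $D$, by $d$ pairs of level at most $i$ that relabel $D$ as a tuple $Z$, and by the rank of $y$ in $p(Z,x_e)$. This step lowers the maximum level and multiplies the number of pairs by at most $d$. After $i^*$ steps all pairs have level $0$.

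In total we retain $O(\log s)$ further examples, and we use a number of bits bounded in terms of $s,d,k,\varepsilon$. Fix the constant $s$ so large that (8) holds and at most $\varepsilon s$ further examples are used. The $T$ groups are then described by $O(\log n)$ bits and at most
$$T(d+\varepsilon)s\le\frac{d+\varepsilon}{\theta-2\eta}\log n+O(1)$$
examples.

**Removing the bits.** Let $a=\lceil\sqrt{\log n}\rceil+1$. If $|S|<a$, retain all of $S$; the reconstructor recognizes this case from the length of the sequence. Otherwise, begin the sequence with $a$ distinct examples, which serve as an alphabet. Pad the bit string to a fixed length and spell it in this alphabet. This costs $a+O(\log n/\log a)=o(\log n)$ examples.

We conclude that
$$\mathrm{comp}(\mathcal C;n,L)\le\frac{d+\varepsilon}{\theta-2\eta}\log n+o(\log n),$$
where the last term is independent of $\mathcal C$ and $L$. Since $\theta\ge1/(k+1)$, letting $\varepsilon\to0$ proves the upper bound uniformly in $L$. ∎

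## 6 Open Questions

The class attaining the lower bound in Theorem 1 has infinitely many labels. For total classes on $L+1$ labels, Theorems 1 and 3 leave a factor $1+1/L$.

> **Open Question 1.** For total classes on three labels with $\mathtt{DS}_2\le d$, the worst-case size of $2$-list compression lies between $(2-o(1))\,d\log n$ and $(3+o(1))\,d\log n$. What is the correct constant?

Theorem 1 keeps $d$ and $k$ fixed, and the error term in its upper bound decays very slowly.

> **Open Question 2.** Does $\mathrm{comp}(\mathcal C;n,L)=O\big(\frac{L+1}{L+1-k}\,d\log n\big)$ hold with an absolute constant, for all $n\geq 2$, all $L\ge k$ and all classes with $\mathtt{DS}_k(\mathcal C)\le d$?
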